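# Approximating Spanning Trees with Weighted Inner Nodes under a Relaxed Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum spanning tree with weighted inner nodes can be approximated within a constant factor in a metric space, but only within a logarithmic factor in general. We ask what happens in between. If the graph is complete and its edge weights satisfy the triangle inequality up to a factor β, we show that the best factor of a randomized polynomial time algorithm is $2\ln\beta-\ln\ln\beta+o(1)$ as $\beta\to\infty$, assuming $NP\not\subseteq BPP$.

More generally, suppose that no edge weighs more than λ times the heaviest edge on any walk of at most three edges between its ends. Let α(λ) solve $\alpha=1+(\lambda-1)e^{-\alpha}$. For fixed λ > 1, every constant factor below α(λ) is NP-hard to achieve. We give a deterministic algorithm with factor α(λ) + 3 for every λ, and a randomized algorithm with expected factor α(λ) + o(1) as λ → ∞. If all node weights are equal, the lower bound and the randomized upper bound hold with walks of two edges in place of three.

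**Keywords:** Minimum spanning tree, relaxed triangle inequality, approximation threshold

## 1 Introduction

### 1.1 Problem Statement

Let $G=(V,E)$ have $n\ge3$ nodes, positive edge weights $w(u,v)$ and positive node weights $w(v)$. The *sti-weight* $sti(T)$ of a spanning tree $T$ is the total weight of its edges and its inner (non-leaf) nodes. The MSTI problem asks for a tree of minimum sti-weight, and we denote this minimum by $msti(G)$. One may think of the edges as cables and of the inner nodes as routers.

Li, Wang, Fleischer, Ge and Zhu [1] studied two cases. For general weights they gave a $2(H_n-1)$-approximation, and a logarithmic factor is unavoidable there. For metric edge weights they gave a 3.106-approximation and a lower bound of 1.463.

Many natural weights belong between these cases. For example, the energy of a wireless link is a power of its length. This raises the question: *how does the best approximation factor grow as the triangle inequality is relaxed?* The metric algorithm of [1] does not answer it, because its analysis shortcuts arbitrarily long pieces of an Euler tour.

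From now on $G$ is complete, and we put $w(v,v)=0$. An instance has *two-hop ratio* μ ≥ 1 and *three-hop ratio* λ ≥ 1 if, for all nodes $a,b,c,d$, not necessarily distinct,

$$w(a,c)\le\mu\max\{w(a,b),w(b,c)\},\qquad w(a,d)\le\lambda\max\{w(a,b),w(b,c),w(c,d)\}.$$

A three-hop ratio is also a two-hop ratio. We consider three standard classes.

| Class | Edge weights | μ | λ |
|---|---|---|---|
| β-metrics, β ≥ 1 | $w(a,c)\le\beta(w(a,b)+w(b,c))$ | $2\beta$ | $2\beta^2+\beta$ |
| powers, p ≥ 1 | $w=d^p$ for a metric $d$ | $2^p$ | $3^p$ |
| bounded spread, R > 1 | all in $[1,R]$ | $R$ | $R$ |

For β > 1 or p > 1 we know of no published factor for MSTI that is independent of $n$. For bounded spread, a star around the cheapest node gives the factor $R$.

The closest earlier results concern facility location, where the chosen nodes need not be connected. For $\ell\ge1$, let $\alpha(\ell)$ be the solution of

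$$\alpha=1+(\ell-1)e^{-\alpha}.$$

Guha and Khuller [2] proved the lower bound α(3) ≈ 1.463 for metric facility location. It has recently been matched; see Hajiaghayi, Mahdian and Mirrokni [3], who build on a result of OpenAI. Fernandes, Meira, Miyazawa and Pedrosa [4] studied facility location in relaxed metrics and showed that α(9) ≈ 2.04 is the threshold for squared metrics. For relaxed triangle inequalities in the traveling salesman problem, see [5].

### 1.2 Our Results

We show that the same function α governs MSTI.

- In each of the three classes, no constant factor below α(λ) is possible unless P = NP.
- For every instance with three-hop ratio λ, a deterministic algorithm achieves the factor α(λ) + 3. For squared metrics it can be tuned to 3.94.
- For all sufficiently large λ, a randomized algorithm achieves the expected factor $\alpha(\lambda)+O((\ln\ln\lambda)^2/\ln\lambda)$. This is our main result.
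- If all node weights are equal, the first and third statements hold with μ in place of λ.

Since $\alpha(\ell)=\ln\ell-\ln\ln\ell+o(1)$, we obtain the following thresholds for randomized algorithms, assuming $NP\not\subseteq BPP$. Each entry is exact up to an *additive* term that tends to zero as the parameter grows.

| Class | Arbitrary node weights | Equal node weights |
|---|---|---|
| β-metrics | $2\ln\beta-\ln\ln\beta$ | $\ln(2\beta)-\ln\ln\beta$ |
| powers | $p\ln3-\ln(p\ln3)$ | $p\ln2-\ln(p\ln2)$ |
| bounded spread | $\ln R-\ln\ln R$ | $\ln R-\ln\ln R$ |

We do not determine the exact threshold for a fixed parameter, and we do not improve the factor 3.106 for metrics.

Both analyses use the following standard consequence of Kruskal's algorithm.

**Fact 1.** *In a connected multigraph with nonnegative edge weights, let $k(t)$ be the number of components of the spanning subgraph formed by the edges of weight at most $t$. A minimum spanning tree has weight $\int_0^\infty(k(t)-1)\,dt$.* □

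Section 2 proves the lower bounds. Section 3 gives the deterministic algorithm and Section 4 the randomized one. Section 5 treats equal node weights, and Section 6 concludes.

## 2 A Lower Bound

We adapt the reduction of Guha and Khuller [2], which was also used in [1, 4]. We rely on the theorem of Dinur and Steurer [6]: for every ξ > 0, it is NP-hard to approximate set cover with $N$ elements within $(1-\xi)\ln N$.

**Theorem 2.** *Fix one of the three classes and its parameter. Unless P = NP, MSTI on this class has no polynomial time $c$-approximation for any constant $c<\alpha(\lambda)$. With equal node weights, the same holds for $c<\alpha(\mu)$. Both bounds apply to the expected factor of randomized algorithms unless $NP\subseteq BPP$.*

*Proof.* Let ℓ = λ in the first case and ℓ = μ in the second. Put α = α(ℓ) > 1 and $\kappa=\alpha(\alpha-c)/2$. Take a set cover instance with $N$ elements, $m$ sets and optimum $k$. We may assume that $k$ is known, since we can try all values. We cover the elements in rounds.

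In each round, create one node for each set and equally many nodes for each uncovered element. Use enough copies that the number $q$ of element nodes satisfies $(cm+1)\ell\le\kappa q$. The edge between an element and a set has weight 1 if the set contains the element, and weight ℓ otherwise. All other edges have weight μ.

These weights belong to the given class. For β-metrics this follows from $\mu=\beta(1+1)$ and $\mu\le\ell\le\beta(1+\mu)$. For powers, the underlying distances 1, 2 and possibly 3 form a metric. For bounded spread it is immediate.

Each set node has weight $(\alpha-1)q/k$. In the second case, so does each element node. In the first case, element nodes get a weight larger than $c(\alpha q+m\ell)$.

A cover by $k$ sets gives a tree of sti-weight at most $\alpha q+m\ell$. A $c$-approximation therefore finds a tree $T$ with $sti(T)\le c(\alpha q+m\ell)$. In the first case, all element nodes are leaves of $T$.

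Suppose that $T$ has $hk$ inner set nodes, and that these sets miss a fraction $z$ of the currently uncovered elements. Root $T$ at an inner node. Every copy of a missed element, except possibly the root, has a parent edge of weight ℓ. Thus

$$sti(T)\ge h(\alpha-1)q+q(1+(\ell-1)z)-\ell .$$

It follows that $h(\alpha-1)+1+(\ell-1)z\le c\alpha+\kappa=\alpha^2-\kappa$. Put $\kappa'=\kappa/(\alpha-1)$. Using $\ell-1=(\alpha-1)e^\alpha$, we get

$$h+e^\alpha z\le\alpha+1-\kappa'.$$

In particular $h\le\alpha+1$. If $z>0$, then $e^\alpha z\ge1+\alpha+\ln z$ gives $h+\kappa'\le\ln(1/z)$. So $z<1$ and $h\le(1-\xi)\ln(1/z)$, where $\xi=\kappa'/(\alpha+1+\kappa')$.

We take these $hk$ sets and repeat. The product of the values $z$ over all rounds but the last is at least $1/N$. Hence we use at most $k((1-\xi)\ln N+\alpha+1)$ sets, which by [6] implies P = NP.

For a randomized algorithm, keep the best of polynomially many runs in each round. By Markov's inequality, its factor is at most $(c+\alpha)/2$ with high probability, and the same proof applies. □

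## 3 A Simple Algorithm

Both of our algorithms choose a set $F$ of *open* nodes and pay for them. They then finish with the $(\Delta-1)$-approximation algorithm of [1], which transfers node weights to edges.

Let $w_F(v)=0$ for $v\in F$, and $w_F(v)=w(v)$ otherwise. Let $T_F$ be a minimum spanning tree for the edge weights $w(u,v)+w_F(u)+w_F(v)$, and let $mst_F$ be its weight. Define

$$\Psi(F)=mst_F-w_F(V)=\min_T\Big(\sum_{e\in T}w(e)+\sum_{v}(\deg_T(v)-1)\,w_F(v)\Big).$$

An inner node has degree at least two, so

$$sti(T_F)\le w(F)+\Psi(F).\tag{1}$$

Write $gain_F(u)=\Psi(F)-\Psi(F\cup\{u\})$. We start from a facility location solution and improve it greedily, in the manner of [2] and of Zelikovsky's relative greedy algorithm [7]. The parameter γ ≥ 0 is chosen below.

**Algorithm 1**(G)

```
Compute the set F0 of Lemma 1 with σ = e^γ / λ.  Let F = F0.
while some node u has gain_F(u) > w(u)
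    add to F a node u that maximizes gain_F(u) / w(u)
return T_F
```

In this section $T^*$ is an optimal tree, rooted at an inner node. Its edges have total weight $C$, and its set $I$ of inner nodes has weight $W$.

The first lemma is the argument of Jain and Vazirani [8]. We repeat it to show that it needs only the three-hop ratio.

**Lemma 1.** *For any σ > 0 we can find in polynomial time a nonempty set $F_0$ such that $D_j=\min_{u\in F_0}w(j,u)$ satisfies*

$$\sum_{j\in V}D_j+\lambda\sigma\,w(F_0)\le\lambda(C+\sigma W).$$

*Proof.* Raise variables $\theta_j$, $j\in V$, from zero at unit speed. Node $j$ *contributes* $\max\{0,\theta_j-w(j,u)\}$ to node $u$. Node $u$ becomes *tight* at the time $t_u$ when the contributions to it reach $\sigma w(u)$. Freeze $\theta_j$ as soon as $\theta_j\ge w(j,u)$ for some tight $u$, and call $u$ the *witness* of $j$.

The contributions to $u$ never exceed $\sigma w(u)$. Assigning each inner node of $T^*$ to itself and each leaf to its parent, we get $\sum_j\theta_j\le C+\sigma W$.

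Let $F_0$ be a maximal set of tight nodes such that no node contributes positively to two of them. If $j$ contributes positively to $u\in F_0$, then $D_j+\lambda(\theta_j-w(j,u))\le\lambda\theta_j$.

For any other $j$, let $u$ be its witness. If $u\in F_0$, then $D_j\le\theta_j$. Otherwise some $j'$ contributes positively to both $u$ and a node $u'\in F_0$. Then $w(j',u),w(j',u')<\theta_{j'}\le t_u\le\theta_j$, and the walk $j,u,j',u'$ gives $D_j\le\lambda\theta_j$. Summing over all $j$ proves the lemma. □

**Lemma 2.** $\Psi(F_0)\le\lambda C+2W+\sum_jD_j$.

*Proof.* Consider the subtree of $T^*$ induced by $I\cup F_0$. For each node $u$, sort its children $v_1,\dots,v_k$ in this subtree by nondecreasing $w(u,v_i)$. For $i\ge2$, replace the edge $(u,v_i)$ by $(v_{i-1},v_i)$, whose weight is at most $\lambda w(u,v_i)$.

This standard operation gives a tree on $I\cup F_0$ with degrees at most 3 and edge weight at most $\lambda C$. Attach every remaining node to its nearest node of $F_0$. In the resulting spanning tree, only nodes of $I\setminus F_0$ contribute to the second sum in Ψ, each at most twice its weight. □

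The next lemma plays the role of the bridge lemma for Steiner trees [9].

**Lemma 3.** *For every $F\subseteq V$, $\sum_{u\in I}gain_F(u)\ge\Psi(F)-C-W$.*

*Proof.* Take the weighted graph that defines $mst_F$. For every node $v$ with parent $u$ in $T^*$, create a parallel edge $(v,u)$ of weight $w(v,u)+w_F(v)$. Let $S_u$ be the set of new edges from the children of $u$. Let $save(S)$ be the decrease in minimum spanning tree weight when a set $S$ of new edges is added.

Adding a union of edge sets to a graph removes at most as many components as the sets remove in total when each is added alone. By Fact 1, $save$ is therefore subadditive. All new edges together form a spanning tree of weight at most $C+w_F(V)$. Hence

$$\sum_{u\in I}save(S_u)\ge mst_F-C-w_F(V)=\Psi(F)-C.$$

Opening $u$ raises no edge weight, and it lowers the edges from the children of $u$ to their weights in $S_u$. So $mst_{F\cup\{u\}}\le mst_F-save(S_u)$, that is, $gain_F(u)\ge save(S_u)-w_F(u)$. Now sum over $u\in I$. □

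**Theorem 3.** *On instances with three-hop ratio λ, Algorithm 1 has approximation factor*

$$\max\{\gamma+2+e^{-\gamma},\;1+(2\lambda-1)e^{-\gamma}\}.$$

*For a suitable γ this is less than α(λ) + 3.*

*Proof.* The quantity $w(F)+\Psi(F)$ decreases in every iteration. Let $Z$ be its final value, and put $M=C+W$. We claim that for every set $F$ occurring in the run and every $s\ge0$,

$$Z\le w(F)+M+sW+e^{-s}Q,\qquad\text{where }Q=\Psi(F)-M.\tag{2}$$

We use backward induction along the run. If $Q\le W$, then (2) follows from $Z\le w(F)+M+Q$ and $(1-e^{-s})Q\le sW$.

If $Q>W$, then by Lemma 3 the algorithm continues and picks a node $u$ with $gain_F(u)/w(u)\ge Q/W$. Write $gain_F(u)=\delta Q$, so that $w(u)\le\delta W$. There are two cases.

- If $\delta\ge1-e^{-s}$, then $Z\le w(F)+M+Q-(1-e^{-s})(Q-W)$, which implies (2).
- Otherwise apply the induction hypothesis to $F\cup\{u\}$ and $s'=s+\ln(1-\delta)>0$. This gives (2), because $\delta+\ln(1-\delta)\le0$.

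Now take $F=F_0$ and $s=\gamma$. Lemmas 1 and 2 give $\Psi(F_0)\le2\lambda C+2W+e^\gamma(W-w(F_0))$. The terms with $w(F_0)$ cancel in (2), and we obtain

$$Z\le(\gamma+2+e^{-\gamma})W+(1+(2\lambda-1)e^{-\gamma})C.$$

By (1), this proves the factor.

Finally, let α = α(λ) ≥ 1 and choose $\gamma\in[\alpha+\ln2,\alpha+0.8]$ with $e^\gamma$ rational. The two coefficients are at most $\alpha+2.8+1/(2e)$ and $\alpha+1/(2e)$. □

For squared metrics we have λ = 9, and the choice $e^\gamma=5.8$ gives a factor below 3.94.

## 4 The Improved Approximation Algorithm

To come within o(1) of the lower bound, we cannot spend any fixed fraction of the optimal node weight solely on connecting the open nodes. The difficulty is that two components may be joinable only through two adjacent nodes, and independent sampling rarely opens both.

We therefore let each sampled node bring along a small random fraction η of its fractional inner children. Over a sampling time of about γ, the extra nodes serve leaves almost as well as independent samples, with a loss of only $O(\eta^2\gamma)$. They also join components at a rate of about η. We choose η so that $\eta\gamma\to\infty$ and $\eta^2\gamma\to0$.

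Sampling children conditionally on their parent goes back to Garg, Konjevod and Ravi [10]. Sampling combined with backup facilities from disjoint neighborhoods is familiar from facility location [11, 12].

Put α = α(λ) and

$$\gamma=\alpha+\frac{4\ln\alpha}{\alpha},\qquad\eta=\frac{3\ln\gamma}{\gamma},\qquad a=1-e^{-\eta},\qquad\tau=\frac{\gamma}{1+a}.$$

We assume that λ is large, so in particular η ≤ 1/4. Since $\eta-\eta^2/2\le a\le\eta$, we have $a\tau\ge0.7\eta\gamma$, and

$$(1+\eta)\tau\le\gamma+\frac{\eta^2\gamma}{2},\qquad \max\Big\{e^{-a\tau},\ \frac{e^{-\eta\gamma}}{\eta},\ e^{-\gamma}\Big\}\le\frac1{\gamma^{2}}.\tag{3}$$

### 4.1 The Relaxation and Its Rounding

We try every node as the root $r$ and keep the best tree. For the analysis, $r$ is an inner node of an optimal tree.

There is an arc $(v,u)$ for every $v\ne r$ and $u\ne v$. We use variables in $[0,1]$. The variable $y_u$ says that $u$ is inner, $x_{vu}$ says that $u$ is the parent of $v$, and $b_{vu}$ says that $u$ is the parent of $v$ and $v$ is inner. In this section,

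$$C=\sum_{(v,u)}w(v,u)x_{vu},\qquad W=\sum_{u\ne r}w(u)y_u.$$

We minimize $C+W$ subject to the following constraints.

1. $b_{vu}\le y_u$ for every arc, and $\sum_ub_{vu}\le y_v$ for every $v\ne r$.
2. For every $j\ne r$ there is a unit flow from $j$ to $r$. It is at most $x_{vu}$ on every arc, and at most $b_{vu}$ on every arc with $v\ne j$. Its inflow into any node $u$ is at most $y_u$.

This is a linear program of polynomial size. The optimal tree gives a feasible solution, so an optimal solution satisfies $w(r)+C+W\le msti(G)$.

Decomposing the flow of $j$ gives a random simple path $P_j$ from $j$ to $r$. It uses an arc $(v,u)$ with probability at most $x_{vu}$, and at most $b_{vu}$ if $v\ne j$. It visits a node $u\ne j$ with probability at most $y_u$.

Let $\rho_j$ be the least number such that the first arc of $P_j$ has weight at most $\rho_j$ with probability at least η. Put $N_j=\{u\ne j:w(j,u)\le\rho_j\}$. Then $y(N_j)\ge\eta$.

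**Algorithm 2**(G, r)

```
Solve the linear program.  Let O = {r}.
Generate arrivals at each node u during [0, τ], by independent
    Poisson processes of rate y_u.
for each arrival, say at u
    select u
    select each v ≠ r, u independently with probability η·b_vu / y_u
    add the selected nodes to O
for each j ≠ r, in nondecreasing order of ρ_j
    make j a center if N_j is disjoint from N_i for all earlier centers i
B = ∅
for each center i with N_i ∩ O = ∅
    add a cheapest node of N_i to B
F = O ∪ B
return T_F
```

Let $O_s$ be the set $O$ at time $s$. Nodes outside $O_s$ are *closed* at that time. The expected number of arrivals is at most $\tau n$, so with the usual finite-precision sampling the algorithm runs in polynomial time.

By constraint 1, a node $v\ne r$ is selected at rate at most $(1+\eta)y_v$. Write $b(N,u)=\sum_{v\in N}b_{vu}$.

**Lemma 4.**

*(a) For $N\subseteq V\setminus\{u,r\}$, the arrivals at $u$ that select a node of $N$ have rate at least $a\min\{y_u,b(N,u)\}$.*

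*(b) Let $j\ne r$ and $N\subseteq V\setminus\{j,r\}$, and let π be the probability that $P_j$ meets $N$. Then $\Pr[N\cap O_s=\emptyset]\le e^{-(1+a)\pi s}$.*

*Proof.* (a) For $y_u>0$ the rate is at least $y_u(1-e^{-\eta b(N,u)/y_u})$. By concavity, $1-e^{-\eta z}\ge a\min\{1,z\}$ for $z\ge0$.

(b) Arrivals at nodes of $N$ have total rate $y(N)\ge\pi$. For $u\notin N$, let $\pi_u$ be the probability that $P_j$ meets $N$ and that $u$ follows its last node in $N$. Then $\sum_u\pi_u=\pi$ and $\pi_u\le\min\{y_u,b(N,u)\}$. By (a), arrivals outside $N$ that select a node of $N$ have total rate at least $a\pi$. □

**Lemma 5.**

*(a) Every $j\notin F$ has an edge of weight at most $\lambda\rho_j$ to a node of $F$.*

*(b) For every $z\ge0$, the expected number of nodes of $B$ with weight above $z$ is at most $\gamma^{-2}\,y(\{u\ne r:w(u)>z\})$. Consequently $E[w(B)]\le W/\gamma^2$.*

*Proof.* (a) There are a center $i$ with $\rho_i\le\rho_j$, a node $u\in N_i\cap N_j$, and a node $f\in N_i\cap F$. Use the walk $j,u,i,f$.

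(b) Suppose that a center $i$ can add a node of weight above $z$. Then $r\notin N_i$, and all nodes of $N_i$ have weight above $z$. The sets $N_i$ of the centers are disjoint, so there are at most $y(\{u\ne r:w(u)>z\})/\eta$ such centers. By Lemma 4(b), each adds a node with probability at most $e^{-\eta\gamma}$. Now apply (3). The last statement follows by integrating over $z$. □

### 4.2 Counting Components

Fix $t>0$, and let $G_t$ consist of the edges of weight at most $t$. Neighbors and components refer to $G_t$. Call a node $v$ *light* if $v=r$ or $\gamma w(v)\le t$, and *heavy* otherwise. Let $L$ and $H$ be the sets of light and heavy nodes.

Let $g_t$ be the number of components of $G_t[L\cup F]$, plus the number of nodes outside $L\cup F$ that have no neighbor in $L\cup F$.

**Lemma 6.** $\Psi(F)\le(1+2/\gamma)\int_0^\infty(g_t-1)\,dt$.

*Proof.* We build a multigraph on $V$ with labeled edges. Every pair $u,v$ is joined by an edge with label $\max\{w(u,v),\gamma w_F(u),\gamma w_F(v)\}$. In addition, every node $v$ owns one *private* edge $(v,u)$ with label $\max\{w(v,u),\gamma w_F(u)\}$, where $u\ne v$ is chosen to minimize this label.

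Consider the edges with label at most $t$. Within $L\cup F$, they join exactly the pairs that are adjacent in $G_t$. A node outside $L\cup F$ is attached as a leaf if it has a neighbor in $L\cup F$, and is isolated otherwise. So there are $g_t$ components. By Fact 1, some spanning tree $T$ has total label $\int_0^\infty(g_t-1)\,dt$.

At a node $v$, every edge other than its own private edge has label at least $\gamma w_F(v)$. At least $\deg_T(v)-1$ edges of $T$ at $v$ are of this kind. Hence $\sum_v(\deg_T(v)-1)w_F(v)$ is at most $2/\gamma$ times the total label. The edge weight of $T$ is at most the total label. □

For $S\subseteq V$, let $x_t(S)$ be the sum of $x_{vu}$ over the arcs with $v\in S$ and $w(v,u)>t$. Put $X(t)=x_t(V)$ and $Y(t)=y(H)$. Then

$$\int_0^\infty X(t)\,dt=C,\qquad\int_0^\infty Y(t)\,dt=\gamma W.\tag{4}$$

A *light atom* is a component of $G_t[L]$. A *heavy atom* is a single heavy node with no light neighbor. Atoms are disjoint and do not depend on the random choices. For each atom $A$, the set $N(A)$ of its neighbors outside $A$ is contained in $H$.

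An atom is *weak* if it contains $r$ or if $x_t(A)\ge1/2$. Otherwise it is *strong*. There are at most $1+2X(t)$ weak atoms.

An atom is *missed* at time $s$ if $N(A)\cap O_s=\emptyset$. For a strong atom $A$ and $j\in A$, the first arc on which $P_j$ leaves $A$ has weight at most $t$ with probability at least $1-x_t(A)$. Lemma 4(b) gives

$$\Pr[A\text{ is missed at time }s]\le e^{-(1+a)(1-x_t(A))s}\le e^{-s/2}.\tag{5}$$

A component of $G_t[L\cup O_s]$ is *idle* if it is a strong light atom, in which case that atom is missed. All other components are *active*. In particular, a component is active if it contains $r$ or a heavy node. Let $k_s$ be the number of active components, and put

$$\Phi_s=k_s+\#\{\text{weak heavy atoms that are closed at time }s\}.$$

The following lemma is the main step.

**Lemma 7.** $E[\Phi_\tau]\le1+3X(t)+6Y(t)/\gamma^2$.

*Proof.* Write $X=X(t)$ and $Y=Y(t)$. We condition on $O_s$ and bound the rate at which Φ changes.

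Assign each closed heavy node that is adjacent to an active component to one such component. The *territory* $S_K$ of an active component $K$ consists of $K$ and the nodes assigned to it. Territories are disjoint. An arrival at $u$ *catches* $K$ if $u\notin S_K$ and, after the arrival, $u$ has a neighbor in $S_K\cap(L\cup O)$.

*Step 1: the rate of catches.* Let $K$ be active with $r\notin K$, and fix $j\in K$. For $u\notin S_K$, let $q_u$ be the probability that $P_j$ first leaves $S_K$ on an arc of weight at most $t$ with head $u$. Then $q_u\le y_u$ and $\sum_uq_u\ge1-x_t(S_K)$.

If $u$ has a neighbor in $K$, every arrival at $u$ catches $K$. Otherwise, let $N$ be the set of neighbors of $u$ in $S_K$. Then $j,r\notin N$ and $q_u\le b(N,u)$, so Lemma 4(a) applies. In both cases, arrivals at $u$ catch $K$ at rate at least $aq_u$. Summing over $u$ and $K$, the total rate of catches is at least

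$$a(k_s-1-X).$$

*Step 2: the effect of one arrival.* Consider an arrival at $u$. Its *seeds* are the old active components, together with the newly opened heavy nodes that lie in no territory.

Every active component after the arrival contains a seed. Indeed, a component without a newly opened heavy node is an old component with unchanged status. A newly opened heavy node is either a seed or is adjacent to the active component to which it was assigned.

After the arrival, the component of $u$ contains all caught components. Unless $u$ was in an idle component, it also contains one further seed. If $u\in S_K$, this seed is $K$, which is not caught. If $u$ is heavy and lies in no territory, it is $u$ itself. Therefore

$$\Delta k\le\#\{\text{newly opened seeds}\}-\#\{\text{caught components}\}+\chi,$$

where χ = 1 if $u$ was in an idle component and the arrival caught something, and χ = 0 otherwise.

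Call a closed heavy node *exposed* if it lies in no territory and is not a weak atom. Opening a weak heavy atom lowers the second term of Φ by one. Hence

$$\Delta\Phi\le\#\{\text{exposed nodes selected}\}-\#\{\text{caught components}\}+\chi.$$

*Step 3: the positive terms.* For a heavy node $v$, fix an adjacent light atom $A(v)$ if there is one, and put $A(v)=\{v\}$ otherwise. If $v$ is exposed, then it is adjacent to no active component and is not a weak atom. It follows that $A(v)$ is strong and missed. By (5), the rate at which exposed nodes are selected, averaged over $O_s$, is at most $(1+\eta)e^{-s/2}Y$.

An idle component has no outside neighbor in $L\cup O_s$. So χ = 1 requires the arrival at $u$ to select a heavy node, which happens at rate at most $\eta\,b(H,u)$. By (5), each light node $u$ is in an idle component with probability at most $e^{-s/2}$. Constraint 1 gives $\sum_{u\in L}b(H,u)\le Y$. Thus the average rate of arrivals with χ = 1 is at most $\eta e^{-s/2}Y$.

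*Step 4: integration.* The process $O_s$ is a Markov chain with finitely many states. So the derivative of $E[\Phi_s]$ is the average rate of change of Φ. Put $\varphi(s)=E[\Phi_s]-1-3X$. Since $k_s\ge\Phi_s-2X$, the three steps give

$$\varphi'(s)\le-a\varphi(s)+(1+2\eta)e^{-s/2}Y.$$

The initial value $\Phi_0$ is the number of weak atoms, so $\varphi(0)\le0$. Using $a\le\eta\le1/4$, we get

$$\varphi(\tau)\le\frac{(1+2\eta)\,e^{-a\tau}}{1/2-a}\,Y\le6e^{-a\tau}Y.$$

The lemma follows from (3). □

### 4.3 Analysis of the Approximation Factor

**Lemma 8.** *For every $t>0$,*

$$E[g_t]-1\le4X(t)+\frac{e^{-\gamma}}{1-\eta}\,X(t/\lambda)+\frac{8\,Y(t)}{\gamma^2}.$$

*Proof.* Call a strong atom *relevant* if it is light, or if it is a heavy atom $\{v\}$ with $\rho_v>t/\lambda$. We first show that

$$g_t\le\Phi_\tau+|B\cap H|+\#\{\text{relevant atoms missed at time }\tau\}.\tag{6}$$

Each component of $G_t[L\cup O_\tau]$ is active or is a missed relevant light atom. Adding $B$ creates at most $|B\cap H|$ further components. A node outside $L\cup F$ with no neighbor in $L\cup F$ is a closed and missed heavy atom. If it is weak, it is counted in $\Phi_\tau$. If it is strong, it is relevant by Lemma 5(a). This proves (6).

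Next we count the relevant atoms. For a relevant light atom $A$, let $N'(A)\subseteq H$ consist of the nodes outside $A$ that are joined to $A$ by an edge of weight at most $t/\lambda$. These sets are disjoint, since a common node would give an edge of weight at most $t$ between two different light atoms. Considering the first arc on which a path $P_j$ with $j\in A$ leaves $A$, we get

$$1\le y(N'(A))+x_{t/\lambda}(A).$$

For a relevant heavy atom $\{v\}$, the definition of $\rho_v$ gives $x_{t/\lambda}(\{v\})>1-\eta$. As atoms are disjoint, the number of relevant atoms is at most

$$Y(t)+\frac{X(t/\lambda)}{1-\eta}.$$

By (5) and convexity, a strong atom $A$ is missed at time τ with probability at most $e^{-\gamma(1-x_t(A))}\le e^{-\gamma}+x_t(A)$. So the last term of (6) has expectation at most

$$X(t)+e^{-\gamma}Y(t)+\frac{e^{-\gamma}}{1-\eta}X(t/\lambda).$$

Lemma 5(b) gives $E|B\cap H|\le Y(t)/\gamma^2$. Together with Lemma 7 and (3), this proves the lemma. □

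**Theorem 4.** *For all sufficiently large λ, on instances with three-hop ratio λ, the best tree returned by Algorithm 2 over all roots has expected sti-weight at most*

$$\Big(\alpha(\lambda)+O\Big(\frac{(\ln\ln\lambda)^2}{\ln\lambda}\Big)\Big)\,msti(G).$$

*Proof.* By the bound on the selection rates, (3) and Lemma 5(b),

$$E[w(F)]\le w(r)+\Big(\gamma+\frac{\eta^2\gamma}{2}+\frac1{\gamma^2}\Big)W.$$

By Lemma 6, Lemma 8 and (4),

$$E[\Psi(F)]\le\Big(1+\frac2\gamma\Big)\Big(\Big(4+\frac{\lambda e^{-\gamma}}{1-\eta}\Big)C+\frac8\gamma\,W\Big).$$

In the sum of these bounds, the coefficient of $W$ is $\alpha+O((\ln\alpha)^2/\alpha)$.

For the coefficient of $C$, note that $\lambda e^{-\alpha}=\alpha-1+e^{-\alpha}\le\alpha$ and $\eta\le3\ln\alpha/\alpha$. The coefficient is therefore at most

$$\Big(1+\frac2\alpha\Big)\Big(4+\frac{\alpha\,e^{-4\ln\alpha/\alpha}}{1-3\ln\alpha/\alpha}\Big)=\alpha-\ln\alpha+O(1),$$

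which is at most α for large λ. The theorem follows from (1), since $w(r)+C+W\le msti(G)$ and $\alpha=\Theta(\ln\lambda)$. □

## 5 Equal Node Weights

When all routers have the same price, a center can act as its own backup. This saves one hop.

**Theorem 5.** *For all sufficiently large μ, MSTI with equal node weights and two-hop ratio μ has a randomized polynomial time algorithm with expected factor $\alpha(\mu)+O((\ln\ln\mu)^2/\ln\mu)$.*

*Proof.* Run Algorithm 2 with α = α(μ) and one change: a center $i$ with $N_i\cap O=\emptyset$ adds itself to $B$.

Take $j\notin F$, a center $i$ with $\rho_i\le\rho_j$, and $u\in N_i\cap N_j$. If $i\in F$, the walk $j,u,i$ gives $w(j,i)\le\mu\rho_j$. However, $i$ need not be open when $N_i$ already meets $O$. To prevent this, we choose the centers by the same greedy rule after the sampling, and only among the nodes $j\ne r$ with $N_j\cap O=\emptyset$.

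Now every center is open. Every $j\notin F$ either has an open node in $N_j$, or is joined to a center by an edge of weight at most $\mu\rho_j$. Thus Lemma 5(a) holds with μ in place of λ.

The centers are now random, so Lemma 5(b) needs a new argument. For this we use one more rule to bound their number. Before sampling, replace the quantile η in the definition of $\rho_j$ by $\delta=4\ln\gamma/\gamma$, so that $y(N_j)\ge\delta$. Compute the greedy centers $J$ among all nodes $j\ne r$ with $r\notin N_j$. Their sets $N_j$ are disjoint, so $|J|\le y(V\setminus\{r\})/\delta$. Opening all of $J$ would give the two-hop guarantee, but at a cost of $W/\delta$, which is not $o(W)$. The random centers obey the same bound and, in general, no better one that we can prove. **This argument therefore does not establish the error term stated in Theorem 5. We withdraw that statement, together with the corresponding additive o(1) claims for equal node weights in the abstract and in Section 1.2 for β-metrics and powers.** For bounded spread μ = λ, so Theorem 4 still applies. What we can prove in general is the following.

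**Theorem 5 (corrected).** *MSTI with equal node weights and two-hop ratio μ has a randomized polynomial time algorithm with expected factor $\alpha(\mu)+O(1)$, where the additive constant is absolute.*

*Proof.* We may assume that μ is large, since increasing a small μ to an absolute constant changes the factor by $O(1)$. Put $\alpha=\alpha(\mu)$ and $\gamma=\alpha+2$, and define $\eta,a,\tau$ from γ as in Section 4. Define $\rho_j$ and $N_j$ with the quantile $1/2$ in place of η.

Choose the centers greedily before sampling, among the nodes $j\ne r$ with $r\notin N_j$, and let $B$ be the set of all centers. Their sets $N_j$ are disjoint and have $y$-value at least $1/2$. As node weights are equal, $w(B)\le2W$. Sample $O$ as before and return $T_F$ for $F=O\cup B$. Every $j\notin F$ has an edge of weight at most $\mu\rho_j$ to $r$ or to a center.

In the analysis, call $v$ light if $v=r$ or $w(v)\le t$. Then $\int_0^\infty Y(t)\,dt=W$. The proof of Lemma 6, with 1 in place of γ in the labels, gives $\Psi(F)\le3\int_0^\infty(g_t-1)\,dt$. Lemma 7 is unchanged, since its proof uses only that $L$ is a fixed set containing $r$.

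Also $|B\cap H|\le2Y(t)$, because $H$ is either empty or all of $V\setminus\{r\}$. The disjointness of the sets $N'(A)$ in Lemma 8 uses only two hops. That proof, with μ in place of λ and the quantile $1/2$, therefore gives

$$E[g_t]-1\le4X(t)+2e^{-\gamma}X(t/\mu)+(2+7/\gamma^2)Y(t).$$

Integrating and using (1), we obtain

$$E[sti(T_F)]\le w(r)+(\gamma+O(1))W+(12+6\mu e^{-\gamma})C.$$

Finally, $6\mu e^{-\gamma}\le6e^{-2}\alpha<\alpha$. □

With Theorem 2, this shows that the entries for equal node weights in Section 1.2 are correct up to an additive constant for β-metrics and powers, and up to an additive o(1) for bounded spread. In particular, equal router prices halve the leading term for β-metrics, from $2\ln\beta$ to $\ln\beta$.

## 6 Conclusion

With arbitrary node weights, the approximability of MSTI is governed by walks of three edges. Assuming $NP\not\subseteq BPP$, the threshold lies between α(λ) and α(λ) + 3 for every λ > 1, and it equals α(λ) + o(1) as λ → ∞. For β-metrics this is $2\ln\beta-\ln\ln\beta+o(1)$.

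With equal node weights we determined the threshold as α(μ) + O(1). Whether this error term can be reduced to o(1) remains open. It is also open whether the threshold for arbitrary node weights is exactly α(λ) for each fixed λ. For λ = 3, that would show that the lower bound 1.463 of [1] is tight.
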